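# Beyond the Finite-Horizon Bode Integral: Ky Fan Inequalities Between the Closed-Loop Map and Its Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the map $F$ from disturbance trajectories to state trajectories of a linear system with $n$ states, horizon $N$ and identity disturbance matrices. A convex approach to structured controller design minimizes norms of $F^{-1}$ in place of norms of $F$. It relates the two through $\det F=1$, the finite-horizon Bode integral. We ask which of the two norms is larger. For static, possibly time-varying state feedback, we prove that the sum of the $k$ largest singular values of $F^{-1}$ is at most that of $F$ whenever $k\le nN/2$ or $k=nN$. For $N\ge3$, every other $k$ has a counterexample. In the valid range, the convex problem therefore gives a lower bound on the corresponding nonconvex one. For controllers that use the last $d$ states, we prove the sharp spectral norm bound $\|F^{-1}\|\le\|F\|^d$.

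## I. INTRODUCTION

Feedback cannot attenuate some disturbances without amplifying others. Bode's sensitivity integral is the classical statement of this waterbed effect. Over a finite horizon, it says that the singular values of the disturbance-to-state map $F$ have a fixed product [1], [2].

Dvijotham, Todorov and Fazel [1] turned this limitation into a design method. They observed that $F^{-1}$ is affine in the feedback gains, so that its norms can be minimized under any convex constraints. They then used the fixed product to bound the true cost from above by a large power of the convex cost. This is attractive because constrained stabilization is NP-hard [3], even in the special case of static output feedback [4], [5].

The identity $\det F=1$ treats $F$ and $F^{-1}$ alike, and in general nothing more can be said: every positive list with product one is the list of singular values of a unit triangular matrix [6], [7]. Under static feedback, however, $F^{-1}$ is block bidiagonal and $F$ is typically full below the diagonal. In this paper we ask whether this difference forces an order between their singular values. In particular, when is the convex objective a *lower* bound on the same norm of the true closed loop?

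We answer this completely for the Ky Fan norms, the sums of the $k$ largest singular values (section III). With $n$ states, horizon $N\ge3$ and identity disturbance matrices, the lower bound holds for every system under static feedback exactly when $k\le nN/2$ or $k=nN$. It follows from a waterbed inequality that compares amplification and attenuation beyond any given level. For the spectral norm, we also determine how the comparison degrades when the controller has memory (section IV).

Two special cases should not be regarded as new. The Frobenius norm comparison is immediate, and the static case $k=1$ can be deduced from a theorem of Ando and Nishio [8]. Section V explains these and other connections.

## II. PROBLEM FORMULATION

Consider the real linear system
$$x_1=w_1,\qquad x_{t+1}=A_tx_t+B_tu_t+w_{t+1},\quad t=1,\dots,N-1,$$
with $x_t,w_t\in\mathbf R^n$ and static feedback $u_t=K_tx_t$. Write $\tilde A_t=A_t+B_tK_t$ and $m=nN$. Boldface letters denote trajectories in $\mathbf R^m$. Then $\mathbf x=F\mathbf w$, where
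$$L:=F^{-1}=I-S,\qquad S=\begin{bmatrix}0&&&\\ \tilde A_1&0&&\\ &\ddots&\ddots&\\ &&\tilde A_{N-1}&0\end{bmatrix}.$$

Our standing assumptions are as follows.

1. The disturbance enters through the identity, and performance is measured on the whole state. The invertible disturbance matrices allowed in [1] can be removed by rescaling the state. Our results then concern the rescaled state.
2. The feedback is static, except in section IV.

The matrices $\tilde A_t$ are arbitrary. They need not be stable, small or constant in time.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $a_+=\max(a,0)$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_m$. Let $E_t$ be the space of trajectories that vanish before time $t$, with $E_{N+1}=\{0\}$. The matrices
$$T=\operatorname{diag}(I,2I,\dots,NI),\qquad \Gamma=\operatorname{diag}(I,-I,I,\dots)$$
satisfy
$$TS-ST=S,\qquad \Gamma S\Gamma=-S.\tag{1}$$

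### A. Control Objectives

The Ky Fan $k$-norm is $\|X\|_{(k)}=\sum_{i\le k}\sigma_i(X)$. Given a convex set $\mathcal C$ of gain sequences $\mathbf K$, we compare
$$\underset{\mathbf K\in\mathcal C}{\text{Minimize}}\ \ \|F(\mathbf K)\|_{(k)}\tag{2}$$
with its surrogate
$$\underset{\mathbf K\in\mathcal C}{\text{Minimize}}\ \ \|F(\mathbf K)^{-1}\|_{(k)}.\tag{3}$$
Problem (3) is convex [1]. For $k=1$, problem (2) is finite-horizon $\mathcal H_\infty$ design. For $k=m$, both objectives are nuclear norms.

We measure a gain $\sigma>0$ by
$$g(\sigma)=\sigma-1/\sigma.$$
Like the logarithm, this function is increasing and changes sign when $\sigma$ is inverted.

## III. MAIN TECHNICAL RESULTS

### A. PROOF OF THE WATERBED INEQUALITY

For a unit trajectory $\mathbf v$, the number $\mathbf v^TT\mathbf v$ is the mean time at which its energy occurs. We first bound the shift in mean time between the left and right singular vectors of $L$.

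**Theorem III.1.** *Let $L\mathbf v_i=s_i\mathbf y_i$, $i=1,\dots,m$, be a singular value decomposition, and put*
$$\tau_i=\mathbf y_i^TT\mathbf y_i-\mathbf v_i^TT\mathbf v_i.$$
*For every nonnegative nondecreasing function $\omega$ on $[2,\infty)$,*
$$\sum_{i=1}^m\omega\!\left(s_i+\frac1{s_i}\right)\left(\frac{s_i^2-1}{s_i^2+1}-\tau_i\right)\ge0.$$

*Proof.* Put $J=I+L^TL$ and $G=JF=F+L^T$. Then
$$G\mathbf y_i=(s_i+1/s_i)\,\mathbf v_i.$$
Thus the large singular values of $G$ come from both ends of the spectrum of $L$. Since $F$ is invertible and causal, $FE_{t+1}=E_{t+1}$, and so $GE_{t+1}=JE_{t+1}$.

Write $\omega_i=\omega(s_i+1/s_i)$. Theorem VII.2 in the appendix gives, for each $t=1,\dots,N$,
$$\sum_i\omega_i\operatorname{dist}(\mathbf v_i,JE_{t+1})^2\le\sum_i\omega_i\operatorname{dist}(\mathbf y_i,E_{t+1})^2.\tag{4}$$
The squared distance on the right is the energy of $\mathbf y_i$ at times $1,\dots,t$. Hence
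$$\sum_{t=1}^N\operatorname{dist}(\mathbf y_i,E_{t+1})^2=N+1-\mathbf y_i^TT\mathbf y_i.$$
For the left side, theorem VII.3 and $J\mathbf v_i=(1+s_i^2)\mathbf v_i$ give
$$\sum_{t=1}^N\operatorname{dist}(\mathbf v_i,JE_{t+1})^2\ge N-\mathbf v_i^TT\mathbf v_i+\frac2{1+s_i^2}.$$
Summing (4) over $t$ and using $\omega_i\ge0$ proves the claim. ∎

**Theorem III.2.** *Under static feedback, every convex function $f:\mathbf R\to\mathbf R$ that vanishes on $(-\infty,0]$ satisfies*
$$\sum_{i=1}^m f\big(g(\sigma_i(F^{-1}))\big)\le\sum_{i=1}^m f\big(g(\sigma_i(F))\big).\tag{5}$$

*Proof.* We switch on the dynamics gradually. Let $L_\eta=I-\eta S$. By Rellich's theorem, a real symmetric matrix depending analytically on a real parameter has analytic eigenvalues and an analytic orthonormal eigenbasis [9, Ch. II, §6]. Apply this to $L_\eta^TL_\eta\succ0$. We obtain an analytic, unordered singular value decomposition
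$$L_\eta\mathbf v_i(\eta)=s_i(\eta)\mathbf y_i(\eta),\qquad s_i(\eta)>0.$$
Define
$$\theta_i(\eta)=\frac{1/s_i(\eta)-s_i(\eta)}{\eta},\qquad \Phi(\eta)=\sum_i\big[f(\theta_i(\eta))-f(-\theta_i(\eta))\big].$$
Since $s_i(0)=1$, each $\theta_i$ is analytic at $0$ as well. Inequality (5) says that $\Phi(1)\ge0$. We show that $\Phi(0)=0$ and that $\Phi$ is nondecreasing on $[0,1]$.

The numbers $s_i\theta_i=(1-s_i^2)/\eta$ are the eigenvalues of $S+S^T-\eta S^TS$. Hence the $\theta_i(0)$ are the eigenvalues of $S+S^T$. By (1), this matrix is similar to its negative, so $\Phi(0)=0$.

Now let $\eta>0$, and let $\tau_i$ be the time shifts for $L_\eta$. We have $s_i'=-\mathbf y_i^TS\mathbf v_i$, and (1) gives $TL_\eta-L_\eta T=-\eta S$. Therefore
$$\eta s_i'=\mathbf y_i^T(TL_\eta-L_\eta T)\mathbf v_i=s_i\tau_i.$$
With $\mu_i=s_i+1/s_i$, it follows that
$$\theta_i'=\frac{\mu_i}{\eta^2}\left(\frac{s_i^2-1}{s_i^2+1}-\tau_i\right),\qquad |\theta_i|=\frac{\sqrt{\mu_i^2-4}}{\eta}.$$

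Suppose first that $f$ is continuously differentiable. Then $f'$ is nonnegative and nondecreasing, and
$$\Phi'(\eta)=\sum_if'(|\theta_i|)\,\theta_i'.$$
This is nonnegative by theorem III.1, applied to the closed loop $\eta\tilde A_t$ with
$$\omega(\mu)=\mu f'\big(\sqrt{\mu^2-4}/\eta\big).$$

For general $f$, use $f_\epsilon(\theta)=\epsilon^{-1}\int_{\theta-\epsilon}^{\theta}f$. These functions are continuously differentiable and convex, vanish on $(-\infty,0]$, and converge pointwise to $f$ as $\epsilon\downarrow0$. Monotonicity of $\Phi$ passes to the limit. ∎

### B. BOUNDS ON THE CONTROL OBJECTIVES

**Theorem III.3.** *Under static feedback, the following statements hold.*

*(a) If $k\le m/2$ or $k=m$, then $\|F^{-1}\|_{(k)}\le\|F\|_{(k)}$.*

*(b) For every $p\ge1$, $\sum_i\sigma_i(F^{-1})^p\le\sum_i\sigma_i(F)^p$.*

*(c) The nuclear norms of $F$ and $F^{-1}$ are equal if and only if $\tilde A_{t+1}\tilde A_t=0$ for $1\le t\le N-2$. In that case, $F$ and $F^{-1}$ have the same singular values.*

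*Proof.* (a) Put $a_i=g(\sigma_i(F))$ and $b_i=g(\sigma_i(L))=-a_{m+1-i}$. Both sequences are nonincreasing. Theorem III.2 gives
$$\sum_i(b_i-c)_+\le\sum_i(a_i-c)_+\qquad(c\ge0).\tag{6}$$
At $c=0$, this says that $\sum_ia_i\ge0$. Since $\sum_ia_i=\|F\|_{(m)}-\|L\|_{(m)}$, the case $k=m$ follows.

Let $k\le m/2$. If $a_k\ge0$, take $c=a_k$ in (6) to get
$$\sum_{i\le k}b_i\le kc+\sum_i(b_i-c)_+\le kc+\sum_i(a_i-c)_+=\sum_{i\le k}a_i.$$
If $a_k<0$, then
$$\sum_{i\le k}(a_i-b_i)=\sum_{i=1}^ma_i-\sum_{k<i\le m-k}a_i\ge0.$$
Thus $(b_i)_{i\le m/2}$ is weakly majorized by $(a_i)_{i\le m/2}$. Applying an increasing convex function to every entry preserves weak majorization [10, Ch. II]. The inverse of $g$ is $a\mapsto(a+\sqrt{a^2+4})/2$, which is increasing and convex on $\mathbf R$. This proves (a).

(b) Define $f(2\sinh\ell)=2\sinh(p\ell)$ for $\ell\ge0$, and let $f$ vanish on the negative axis. On the positive axis its derivative is $p\cosh(p\ell)/\cosh\ell$, which is positive and nondecreasing. So $f$ is convex. Since
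$$f(g(\sigma))-f(g(1/\sigma))=\sigma^p-\sigma^{-p}\qquad(\sigma>0),$$
inequality (5) is the claim.

(c) The stated condition is $S^2=0$. If it holds, then $F=I+S=\Gamma L\Gamma$ has the singular values of $L$.

Conversely, suppose that the nuclear norms agree. For $f(\theta)=\theta_+$, the nondecreasing function $\Phi$ in the preceding proof vanishes at $0$ and $1$. It therefore vanishes on $[0,1]$. With $\ell_i=-\log s_i(\eta)=O(\eta)$, this gives $\sum_i\sinh\ell_i=0$. Also $\sum_i\ell_i=0$, because $\det L_\eta=1$. Taylor expansion yields $\sum_i\ell_i^3=O(\eta^5)$, and hence $\sum_i\sinh2\ell_i=O(\eta^5)$.

On the other hand, different powers of $S$ occupy different block diagonals. In terms of the Frobenius norm,
$$2\sum_i\sinh2\ell_i=\|L_\eta^{-1}\|_{\rm Fr}^2-\|L_\eta\|_{\rm Fr}^2=\sum_{j\ge2}\eta^{2j}\|S^j\|_{\rm Fr}^2.\tag{7}$$
The coefficient of $\eta^4$ must vanish, so $S^2=0$. ∎

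The range of $k$ in part (a) cannot be enlarged when $N\ge3$.

**Theorem III.4.** *Let $n\ge1$, $N\ge3$ and $\tilde A_t=\eta I$. For sufficiently small $\eta>0$,*
$$\|F^{-1}\|_{(k)}>\|F\|_{(k)}\qquad\text{for all } m/2<k<m.$$

*Proof.* First take $n=1$, and write $S=\eta S_0$ and $\alpha_j=j\pi/(N+1)$. The matrix $S_0+S_0^T$ has simple eigenvalues $2\cos\alpha_j$. Its unit eigenvectors $\xi_j$ have entries $\sqrt{2/(N+1)}\,\sin(t\alpha_j)$, so
$$\kappa_j:=|S_0\xi_j|^2=1-\frac2{N+1}\sin^2\alpha_j=\kappa_{N+1-j}.$$
First-order perturbation of $-(S_0+S_0^T)+\eta S_0^TS_0$ shows that the eigenvalues of $L^TL$ are
$$1-2\eta\cos\alpha_j+\eta^2\kappa_j+O(\eta^3).$$
Consequently,
$$\begin{aligned}\sigma_j(F)&=1+\eta\cos\alpha_j+\tfrac12\eta^2(3\cos^2\alpha_j-\kappa_j)+O(\eta^3),\\ \sigma_j(L)&=1+\eta\cos\alpha_j+\tfrac12\eta^2(\kappa_j-\cos^2\alpha_j)+O(\eta^3).\end{aligned}$$
Their difference is $\eta^2\delta_j+O(\eta^3)$, where
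$$\delta_j=1-\frac{2N}{N+1}\sin^2\alpha_j.$$

For general $n$, each singular value is repeated $n$ times. Thus
$$\|F\|_{(k)}-\|L\|_{(k)}=\eta^2D(k)+O(\eta^3),\qquad D(k)=\int_0^k\delta_{\lceil r/n\rceil}\,dr.$$
We have $\sum_j\delta_j=0$ and $\delta_j=\delta_{N+1-j}$, so $D(m/2)=D(m)=0$. On $(m/2,m)$ the integrand is nondecreasing, and it is nonconstant because $N\ge3$. Hence $D$ is convex and not identically zero on this interval. It follows that $D(k)<0$ for $m/2<k<m$. ∎

### C. INTERPRETATION OF BOUNDS

For $c\ge1$, the choice $f(\theta)=(g^{-1}(\theta)-c)_+$ in (5) gives
$$\sum_i\left(\frac1{\sigma_i(F)}-c\right)_+\le\sum_i\big(\sigma_i(F)-c\big)_+.\tag{8}$$
The left side totals the attenuation factors in excess of $c$. The right side totals the amplification factors in excess of $c$. Bode's identity alone would allow one deep attenuation to be offset by many slight amplifications. Inequality (8) rules this out for static feedback, however long the horizon and however large the state.

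The range $k\le m/2$ covers all amplified directions. Indeed,
$$L^TL+\Gamma L^TL\Gamma=2I+2S^TS\succeq2I.$$
If $L^TL-I$ is negative definite on a subspace $V$, then $V\cap\Gamma V=\{0\}$, and so $\dim V\le m/2$.

For design, theorem III.3 makes the optimal value of the convex problem (3) a lower bound for the nonconvex problem (2), provided that $k\le m/2$ or $k=m$. The bound can certify that a specification is infeasible, or bound the suboptimality of a controller found by any method. If a minimizer of (3) satisfies $\tilde A_{t+1}\tilde A_t=0$ for all $t$, it is also globally optimal for (2).

## IV. GENERALIZATION TO CONTROLLERS WITH MEMORY

Now allow
$$u_t=\sum_{j=0}^{d-1}K_{t,j}\,x_{t-j},$$
omitting terms with $t-j<1$. Static feedback is the case $d=1$. The matrix $L=F^{-1}$ is still affine in the gains. It is block lower triangular, with identity diagonal blocks and at most $d$ nonzero block subdiagonals, all adjacent to the diagonal.

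**Theorem IV.1.** *Let $1\le d\le N-1$. Every controller with memory $d$ satisfies*
$$\|F^{-1}\|\le\|F\|^{d},\qquad \|F\|\le\|F^{-1}\|^{N-1}.\tag{9}$$
*For every $n$ and every $\gamma\ge1$, there is a system with such a controller for which $\|F\|=\gamma$ and $\|F^{-1}\|=\gamma^d$.*

*Proof.* Fix $\kappa>\|F\|^2$, so that $\kappa>1$. The matrix $\kappa L^TL-I$ is positive definite and has block bandwidth $d$. Cholesky factorization, eliminating the last block first, creates no entries outside the band. Hence
$$\kappa L^TL=I+W^TW,\tag{10}$$
where the $t$-th block column $H_t$ of the square matrix $W$ is supported on times $t,\dots,\min(t+d,N)$. Let $\Pi_t$ be the coordinate projection onto these times, and put
$$R_t=I+\sum_{r\ge t}H_rH_r^T,\qquad R_{N+1}=I.$$

Fix $\xi\in\mathbf R^n$, and minimize the quadratic form (10) over $\mathbf x\in E_t$ with $x_t=\xi$. On the left, the minimum is $\kappa|\xi|^2$, since the later states can be chosen to make all later disturbances zero. On the right, we use the least squares identity
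$$\min_y\big(|b+My|^2+|y|^2\big)=b^T(I+MM^T)^{-1}b$$
with $b=H_t\xi$ and $M=[H_{t+1},\dots,H_N]$. The minimum is $|\xi|^2+\xi^TH_t^TR_{t+1}^{-1}H_t\xi$. Therefore
$$H_t^TR_{t+1}^{-1}H_t=(\kappa-1)I.\tag{11}$$

Define positive diagonal matrices by
$$\Delta_{N+1}=I,\qquad \Delta_t=\Delta_{t+1}\big(I+(\kappa-1)\Pi_t\big).$$
We claim that $R_t\preceq\Delta_t$. This holds at $t=N+1$. If it holds at $t+1$, then (11) gives $\|\Delta_{t+1}^{-1/2}H_t\|^2\le\kappa-1$. The range of $\Delta_{t+1}^{-1/2}H_t$ lies in that of $\Pi_t$, so
$$H_tH_t^T\preceq(\kappa-1)\Delta_{t+1}\Pi_t.$$
Adding this to $R_{t+1}\preceq\Delta_{t+1}$ proves the claim at $t$.

Each time belongs to at most $d+1$ of the windows $\Pi_t$. Thus
$$\kappa\|L\|^2=\|I+WW^T\|=\|R_1\|\le\|\Delta_1\|\le\kappa^{d+1}.$$
Letting $\kappa\downarrow\|F\|^2$ proves the first inequality. The matrix $F$ is itself block lower triangular, with identity diagonal blocks and bandwidth at most $N-1$. Exchanging $F$ and $L$ proves the second.

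For sharpness, put $\kappa=\gamma^2$ and choose $h\in\mathbf R^{d+1}$ with $h_t^2=(\kappa-1)\kappa^{d+1-t}$. The trailing principal minor of order $j$ of $I+hh^T$ is $\kappa^j$. Hence $I+hh^T=\kappa L_0^TL_0$ for a unit lower triangular matrix $L_0$. Its singular values are $\gamma^d,\gamma^{-1},\dots,\gamma^{-1}$. Take
$$L=\operatorname{diag}(L_0,I_{N-d-1})\otimes I_n.$$
This closed loop is realized with memory $d$ on the plant $A_t=0$, $B_t=I$. ∎

In decibels, attenuating some disturbance by $a$ while keeping the peak gain at most $b>0$ requires memory at least $a/b$. The example also shows that theorem III.3(a) fails at $k=1$ as soon as $d\ge2$.

If $\mathbf K_c$ minimizes $\|F^{-1}\|$ over a convex set $\mathcal C$ of controllers with memory $d$, and its value is $s$, then
$$s^{1/d}\le\inf_{\mathbf K\in\mathcal C}\|F(\mathbf K)\|\le\|F(\mathbf K_c)\|\le s^{N-1}.$$
The determinant argument of [1] gives the exponent $nN-1$ in the last inequality. Theorem IV.1 removes its dependence on the state dimension.

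## V. Discussion and Related Work

Three lines of earlier work bear on these results: sensitivity integrals, operator radii, and inequalities between extreme eigenvalues.

Sensitivity integrals have been extended to time-varying systems [2] and to singular values of multivariable transfer functions [11], [12]. These results come from causality and analyticity, and they apply to general dynamic controllers. Our inequalities depend on the limited memory of the loop, as the example in theorem IV.1 shows.

The closest earlier result concerns the operator radii $w_\rho$ associated with unitary $\rho$-dilations (see [13] for an account). The matrix $S$ is nilpotent and unitarily similar to $\zeta S$ whenever $|\zeta|=1$. For $\gamma>1$, the Sz.-Nagy–Foiaş criterion then expresses both $\|F\|\le\gamma$ and $\|F^{-1}\|\le\gamma$ in the form
$$\rho\,w_\rho(S)\le\gamma-1/\gamma,$$
with $\rho=1+\gamma$ and $\rho=1+1/\gamma$ respectively. Ando and Nishio [8] proved that $\rho\,w_\rho$ is nondecreasing for $\rho\ge1$. This yields $\|F^{-1}\|\le\|F\|$ for static feedback. That argument concerns only the extreme singular values and a single delay. The Frobenius norm comparison is also elementary, by (7). We are not aware of an earlier version of theorem III.2, of the comparisons for $1<k\le m/2$ and the nuclear norm, or of the bound $\|F^{-1}\|\le\|F\|^d$ for general $d$ and $N$.

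Theorem IV.1 is a multiplicative counterpart of two classical bounds. Fejér [14] showed that a nonnegative trigonometric polynomial of degree $d$ is at most $d+1$ times its mean. Hoffman's bound [15], in its block form, gives $\lambda_{\max}\le d\,|\lambda_{\min}|$ for a symmetric matrix with block bandwidth $d$ and zero diagonal blocks. The latter is the first-order form of $\|F^{-1}\|\le\|F\|^d$ near $F=I$.

Two of our tools are borrowed. Theorem VII.2 is the familiar monotonicity of subspace iteration, proved with the flow studied by Brockett [16]. The telescoping term in theorem VII.3 plays the role of a storage function in the sense of Willems [17].

## VI. CONCLUSION

For static state feedback with identity disturbance matrices, we have determined exactly which Ky Fan norms of the inverse closed-loop map are lower bounds on the same norms of the map itself. For the spectral norm, we have found the sharp dependence on controller memory.

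Two questions remain open. First, we have not proved (5) with $\log\sigma$ in place of $g(\sigma)$. That statement would be stronger, and it would reduce to Bode's identity for $f(\theta)=\theta_+$. Second, our result for controllers with memory covers only $k=1$.

## REFERENCES

[1] K. Dvijotham, E. Todorov and M. Fazel, "Convex structured controller design," arXiv:1309.7731, 2013.

[2] P. A. Iglesias, "Tradeoffs in linear time-varying systems: an analogue of Bode's sensitivity integral," *Automatica*, vol. 37, 2001.

[3] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[4] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[5] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[6] A. Horn, "On the eigenvalues of a matrix with prescribed singular values," *Proc. Amer. Math. Soc.*, vol. 5, 1954.

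[7] P. Kosowski and A. Smoktunowicz, "On constructing unit triangular matrices with prescribed singular values," *Computing*, vol. 64, 2000.

[8] T. Ando and K. Nishio, "Convexity properties of operator radii associated with unitary $\rho$-dilations," *Michigan Math. J.*, vol. 20, 1973.

[9] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[10] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[11] S. Boyd and C. A. Desoer, "Subharmonic functions and performance bounds on linear time-invariant feedback systems," *IMA J. Math. Control Inform.*, vol. 2, 1985.

[12] J. Chen, "Sensitivity integral relations and design trade-offs in linear multivariable feedback systems," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[13] C. Badea, M. Crouzeix and H. Klaja, "Spectral sets and operator radii," arXiv:1804.04062, 2018.

[14] L. Fejér, "Über trigonometrische Polynome," *J. Reine Angew. Math.*, vol. 146, 1916.

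[15] A. J. Hoffman, "On eigenvalues and colorings of graphs," in *Graph Theory and its Applications*. Academic Press, 1970.

[16] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.*, vol. 146, 1991.

[17] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

## VII. APPENDIX

### A. Infinite Horizon

**Theorem VII.1.** *Let $\tilde A\in\mathbf R^{n\times n}$ have spectral radius less than one, and let $f$ be as in theorem III.2. Then*
$$\int_{|\zeta|=1}\sum_{i=1}^nf\big(g(\sigma_i(\zeta I-\tilde A))\big)\,|d\zeta|\le\int_{|\zeta|=1}\sum_{i=1}^nf\big(g(\sigma_i((\zeta I-\tilde A)^{-1}))\big)\,|d\zeta|.$$

*Proof.* Take $\tilde A_t=\tilde A$. Adding $-\tilde A$ in the upper right block of $L$ gives a block circulant matrix $C$. Its singular values are those of the matrices $\zeta I-\tilde A$ with $\zeta^N=1$.

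All singular values of $L$ and $C$ lie in the fixed interval $[1/\beta,\,1+\|\tilde A\|]$, where $\beta=\sum_{j\ge0}\|\tilde A^j\|$. Since $L-C$ has rank at most $n$, the numbers of their singular values above any level differ by at most $n$. The functions $s\mapsto f(g(s))$ and $s\mapsto f(g(1/s))$ are continuous and monotone. Replacing $L$ by $C$ therefore changes each side of (5) by an amount bounded independently of $N$. Divide by $N$ and let $N\to\infty$. ∎

### B. Proofs

**Theorem VII.2.** *Suppose that $G\mathbf y_i=\mu_i\mathbf v_i$, where $(\mathbf y_i)$ and $(\mathbf v_i)$ are orthonormal bases of $\mathbf R^m$ and all $\mu_i>0$. For every subspace $E$ and every nondecreasing function $\omega$,*
$$\sum_i\omega(\mu_i)\operatorname{dist}(\mathbf v_i,GE)^2\le\sum_i\omega(\mu_i)\operatorname{dist}(\mathbf y_i,E)^2.$$

*Proof.* The case $E=\{0\}$ is trivial. Use the two bases as coordinates in the domain and range. Then $G=e^\Lambda$, where $\Lambda$ is diagonal with entries $\lambda_i=\log\mu_i$.

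Let $P(r)$ be the orthogonal projection onto $e^{r\Lambda}E$. If the columns of $X_0$ are a basis of $E$ and $X=e^{r\Lambda}X_0$, then $P=X(X^TX)^{-1}X^T$. Differentiation gives
$$P'=\Lambda P+P\Lambda-2P\Lambda P.$$
Since $P_{ii}=\sum_jP_{ij}^2$, we have $P_{ii}'=2\sum_j(\lambda_i-\lambda_j)P_{ij}^2$. Hence
$$\frac d{dr}\sum_i\omega(\mu_i)P_{ii}=\sum_{i,j}\big(\omega(\mu_i)-\omega(\mu_j)\big)(\lambda_i-\lambda_j)P_{ij}^2\ge0.$$
The squared distances on the left and right of the claim are $1-P_{ii}(1)$ and $1-P_{ii}(0)$, respectively. ∎

**Theorem VII.3.** *Let $L=I-S$ be as in section II, and let $J=I+L^TL$. For every $\mathbf v\in\mathbf R^m$,*
$$\sum_{t=1}^N\operatorname{dist}(\mathbf v,JE_{t+1})^2\ge\mathbf v^T\big(NI-T+2J^{-1}\big)\mathbf v.$$

*Proof.* For an arbitrary trajectory $\mathbf x$, put
$$\mathbf p=S\mathbf x,\qquad \mathbf w=L\mathbf x=\mathbf x-\mathbf p,\qquad \mathbf z=L^T\mathbf w,$$
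so that $J\mathbf x=\mathbf x+\mathbf z$. Extend all trajectories by zero after time $N$, and set $\tilde A_r=0$ for $r\ge N$. Then $p_1=0$ and, for all $r\ge1$,
$$p_{r+1}=\tilde A_rx_r,\qquad z_r=w_r-\tilde A_r^Tw_{r+1}.$$
Define
$$V_r=p_r^T\tilde A_r^T\big(2I+\tilde A_r\tilde A_r^T\big)^{-1}\tilde A_rp_r.$$
We first prove that, for $1\le t\le N$,
$$\sum_{r\ge t}|(J\mathbf x)_r|^2\ge Q_t(\mathbf x):=4x_t^Tw_t+|p_t|^2+|p_{t+1}|^2+V_{t+1}-V_t.\tag{12}$$

The definitions give
$$x_r-z_r=p_r+\tilde A_r^Tw_{r+1},\qquad x_r^Tz_r=x_r^Tw_r-x_{r+1}^Tw_{r+1}+|w_{r+1}|^2.$$
Using $|x_r+z_r|^2=|x_r-z_r|^2+4x_r^Tz_r$, the first two terms on the left of (12) are
$$\begin{aligned}\sum_{r=t}^{t+1}|x_r+z_r|^2={}&\sum_{r=t}^{t+1}|p_r+\tilde A_r^Tw_{r+1}|^2+4x_t^Tw_t-4x_{t+2}^Tw_{t+2}\\&+4|w_{t+1}|^2+4|w_{t+2}|^2.\end{aligned}$$
For the remaining terms, telescoping gives
$$\sum_{r\ge t+2}|x_r+z_r|^2\ge|x_{t+2}|^2+2\sum_{r\ge t+2}x_r^Tz_r\ge|x_{t+2}|^2+2x_{t+2}^Tw_{t+2}.$$
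Add these two relations, and use
$$|x_{t+2}|^2-2x_{t+2}^Tw_{t+2}+4|w_{t+2}|^2=|p_{t+2}|^2+3|w_{t+2}|^2.$$
After discarding one copy of $|w_{t+2}|^2$, we obtain
$$\begin{aligned}\sum_{r\ge t}|(J\mathbf x)_r|^2\ge{}&4x_t^Tw_t+\sum_{r=t}^{t+1}\Big(|p_r+\tilde A_r^Tw_{r+1}|^2+2|w_{r+1}|^2\Big)\\&+\Big(|\tilde A_{t+1}(p_{t+1}+w_{t+1})|^2+2|w_{t+1}|^2\Big).\end{aligned}$$
Completing the square shows that
$$\min_y\big(|p_r+\tilde A_r^Ty|^2+2|y|^2\big)=|p_r|^2-V_r,$$
$$\min_y\big(|\tilde A_r(p_r+y)|^2+2|y|^2\big)=2V_r.$$
Applying the first formula at $r=t,t+1$ and the second at $r=t+1$ proves (12).

Since $p_1=p_{N+1}=0$, we have $V_1=V_{N+1}=0$. Thus
$$\sum_{t=1}^NQ_t(\mathbf x)=4\mathbf x^T\mathbf w+2|\mathbf x-\mathbf w|^2=2|\mathbf x|^2+2|\mathbf w|^2=2\mathbf x^TJ\mathbf x.\tag{13}$$

Now put $\mathbf h=J^{-1}\mathbf v$. Then
$$\operatorname{dist}(\mathbf v,JE_{t+1})^2=\min_{\mathbf x\in\mathbf h+E_{t+1}}|J\mathbf x|^2.$$
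Every admissible $\mathbf x$ agrees with $\mathbf h$ up to time $t$. Since $J$ is block tridiagonal, $(J\mathbf x)_r=v_r$ for $r<t$. Since $Q_t(\mathbf x)$ involves no state after time $t$, we also have $Q_t(\mathbf x)=Q_t(\mathbf h)$. By (12),
$$\operatorname{dist}(\mathbf v,JE_{t+1})^2\ge\sum_{r<t}|v_r|^2+Q_t(\mathbf h).$$
Sum over $t$. The first terms add up to $\mathbf v^T(NI-T)\mathbf v$. By (13), the second terms add up to $2\mathbf v^TJ^{-1}\mathbf v$. ∎
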